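# On Optimal Search for the Nearest Root of One Equation with d.c. Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the search for the first root, along a segment, of a difference of two convex functions that has opposite signs at the ends of the segment. Strekalovskiy and Musatova proved that their procedure CoComba converges to this root when the first convex function is continuously differentiable. We modify the procedure so that it uses only values of the two functions and converges to the same root without any smoothness. It reaches accuracy $\varepsilon$ with $O(N\log(V/(N^2\varepsilon)))$ evaluations, provided that $N\le\sqrt{V/\varepsilon}/100$. Here $V$ measures the range of slopes, and $N$ is the least number of line segments separating the two graphs up to the root. Neither number has to be known. We prove a matching lower bound, valid also for randomized methods that use derivatives of all orders. If the left derivative at the root is nonzero, the convergence is superlinear. If it is zero, and near the root the first function has a Lipschitz derivative and the second is strongly convex, then the cost is asymptotically optimal for each individual equation, up to a factor logarithmic in the ratio of the two constants.

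**Key words:** d.c. functions, nonlinear equation, nearest root, rate of convergence, oracle complexity.

## 1. Introduction

Many nonconvex problems call for one particular root of an equation, namely the first one met along a given segment. A change of sign says nothing about earlier roots, so bisection and Newton's method do not solve this problem. Global information is needed, such as a Lipschitz constant (Molinaro and Sergeyev, 2001) or a d.c. representation $F=g-h$ with convex $g$ and $h$.

For d.c. equations, the method of Khamisov (2015) solves an auxiliary nonlinear equation at every iteration. Strekalovskiy and Musatova (2016) replaced this equation by an explicit formula. Their main result, Theorem 2 of that paper, states that the resulting procedure CoComba converges to the nearest root if $g$ is continuously differentiable. It gives no rate. As we show below, CoComba may need a number of iterations of order $1/\varepsilon$ on a very simple equation, and its convergence is at best linear when $h$ is strictly convex.

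Rates are known for neighbouring problems. A univariate convex function with bounded slopes can be approximated uniformly with $O(\varepsilon^{-1/2})$ evaluations (Burkard *et al.*, 1991), and bounds of this kind hold in d.c. optimization (Pirani, 2026). They do not reflect how far apart the graphs of $g$ and $h$ are. Sharp superlinear rates are known for monotone concave equations (Wang *et al.*, 2026), where the root is unique.

Here we determine the complexity of the nearest root problem in terms of the length $N$ of the shortest certificate that no root has been missed. A single derivative-free modification of CoComba attains this complexity and also converges fast near the root. Section 2 states the problem and Section 3 describes the method. Section 4 proves convergence and the upper bounds, and Section 5 proves the lower bounds.

## 2. Statement of the Problem and Motivation

Let $g,h:\mathbb R^n\to\mathbb R$ be convex, $F=g-h$, and $F(u)<0<F(v)$. We restrict all functions to the line $x(t)=v+t(u-v)$ and write $g(t)$, $h(t)$, $F(t)$. Thus

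$$F(1)<0<F(0). \tag{2.1}$$

The root on the segment that is nearest to $v$ is $x(t_*)$, where

$$t_*=\min\{t\in[0,1]\mid F(t)=0\}.$$

A point $t\in[0,t_*]$ with $F(t)\le\varepsilon$ is called an *$\varepsilon$-solution*. This is what CoComba returns. The values of $g$ and $h$ are available separately and exactly.

We write $f[a,b]=(f(b)-f(a))/(b-a)$. For convex $f$, this quotient is nondecreasing in each argument. Fix a number $p_0\le g'_+(0)$, for instance $p_0=g[-1,0]$ or a subgradient of $g$ at $0$, and put

$$V=h'_-(1)-p_0\ge F(0)-F(1)>0. \tag{2.2}$$

Call an interval $[a,b]\subset[0,t_*]$ *separable* if $h\le\ell\le g$ on it for some affine function $\ell$. Equivalently, the chord of $h$ over $[a,b]$ nowhere exceeds $g$. Subintervals of a separable interval are separable. For $0<\tau\le t_*$ define

$$N(\tau)=\text{the least number of separable intervals that cover }[0,\tau], \tag{2.3}$$

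and put $N(0)=1$. The value $N(t_*)$ may be infinite.

A cover by separable intervals certifies that $F\ge0$ on $[0,\tau]$. Theorem 5 shows that a reliable method working on the line cannot reach $\tau$ with essentially fewer than $N(\tau)$ evaluations. The question is how much more must be paid when the cover is unknown.

## 3. Numerical Method

Let $0\le t<t_*$, $p\le g'_+(t)$ and $r>0$. Put $b=\min\{t+r,1\}$ and $D=h[t,b]-p$. Define

$$y=\begin{cases} b, & D(b-t)\le F(t),\\ t+F(t)/D, & D(b-t)>F(t),\end{cases}\qquad q=g[t,y]. \tag{3.1}$$

We call this a *move of radius $r$* and write $(y,q)=M(t,p,r)$.

For $s\in[t,y]$ we have

$$h(s)\le h(t)+h[t,b](s-t)\le g(t)+p(s-t)\le g(s),$$

and the middle inequality is strict for $s<y$. Together with the convexity of $g$, this gives

$$t<y\le t_*,\qquad [t,y]\text{ is separable},\qquad p\le g'_+(t)\le q\le g'_+(y). \tag{3.2}$$

In particular, if $y<t_*$, another move can start from $(y,q)$.

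An iteration of CoComba is the move with $p=g'(t)$ and $b=1$. Our procedure makes up to two moves per iteration. The radius of the first is doubled or halved according to the outcome. The radius of the second is the distance to the root predicted by the secant of $F$.

**Procedure "Adaptive CoComba"**

**Step 0.** Set $k:=0$, $t_0:=0$, $r_0:=1$, and take $p_0$ as in Section 2.

**Step 1.** If $F(t_k)\le\varepsilon$, then **Stop** and return $t_k$.

**Step 2.** Compute $(y_k,q_k):=M(t_k,p_k,r_k)$. If $y_k=t_k+r_k$, call iteration $k$ a *success* and set $r_{k+1}:=2r_k$. Otherwise call it a *failure* and set $r_{k+1}:=r_k/2$.

**Step 3.** If $F(y_k)\le\varepsilon$, then **Stop** and return $y_k$.

**Step 4.** If $F(y_k)<F(t_k)$, set

$$(t_{k+1},p_{k+1}):=M\big(y_k,\,q_k,\,-F(y_k)/F[t_k,y_k]\big).$$

Otherwise set $(t_{k+1},p_{k+1}):=(y_k,q_k)$.

**Step 5.** Set $k:=k+1$ and go to Step 1.

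An iteration is counted when its Step 2 is executed. It needs at most two new values of $g$ and four of $h$. We call $t_k$ and $y_k$ the *generated points*, with slopes $p_k$ and $q_k$. By (3.2), both the points and their slopes are nondecreasing along the run.

The next example shows why the original procedure has to be changed.

**Example 1.** Let $0<\varepsilon<1/4$, $g\equiv2\varepsilon$, $h(t)=\max\{0,t-1/2\}$ and $p_0=0$. Then $V=1$ and $N(t_*)=1$. For $t\le1/2$ we have $F(t)=2\varepsilon$ and $h[t,1]\ge1/2$, so CoComba advances by at most $4\varepsilon$ per iteration. It therefore needs at least $1/(8\varepsilon)$ iterations. By Theorem 2 below, the adaptive procedure needs at most $14\log_2(48/\varepsilon)$.

REMARK 1. If an interval is separable for $(g+f,h+f)$ with convex $f$, then it is separable for $(g,h)$, since a chord of $f$ lies above $f$. Thus adding a common convex term cannot decrease $N(\tau)$. This agrees with the observation of Strekalovskiy and Musatova (2016) that such a term shortens the step of CoComba.

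## 4. Convergence Proof for the Adaptive Procedure

We compare the run with an optimal cover. The cover is built greedily, as in the construction of nested polygons (Aggarwal *et al.*, 1989), and is used only in the proofs.

Put $a_0=0$. While $a_{i-1}<t_*$, let $a_i$ be the largest $b\le t_*$ for which $[a_{i-1},b]$ is separable. Near any point where $F>0$, a constant separates $g$ from $h$. Hence $a_i>a_{i-1}$, and the points $a_i$ cannot accumulate below $t_*$. So either $a_i\uparrow t_*$, or $a_\nu=t_*$ for some $\nu$. In the latter case we add the auxiliary point $a_{\nu+1}=1$. By maximality, for $i\ge0$,

$$[t,y]\text{ separable},\quad t\le a_i\le t_*\quad\Longrightarrow\quad y\le a_{i+1}. \tag{4.1}$$

Call $I_1=[0,a_1]$ and $I_i=(a_{i-1},a_i]$, where $i\ge2$ and $a_i\le t_*$, the *links*. Induction with (4.1) shows that $N(\tau)=i$ for $\tau\in I_i$. By (3.2) and (4.1), no move skips a link.

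Let $\ell_i$ be the affine function equal to $h$ at $a_{i-1}$ and $a_i$, and let $\theta_i$ be its slope. There is a point

$$c_i\in[a_{i-1},a_i]\quad\text{with}\quad g(c_i)=\ell_i(c_i).$$

Indeed, if one end of the interval is $t_*$, take $c_i=t_*$. Otherwise $c_i$ exists because $a_i$ could be increased if $g>\ell_i$ held on the whole interval. In this case $c_i$ is interior, since $g-\ell_i=F>0$ at the ends, and so $\theta_i\in\partial g(c_i)$.

The inequality $g(0)+p_0c_1\le g(c_1)=h(0)+\theta_1c_1$ gives $p_0<\theta_1$. Thus $p_0<\theta_1\le\theta_2\le\dots\le h'_-(1)$. Put $a_{-1}=-1$, $\theta_{-1}=\theta_0=p_0$, and

$$U_i=a_{i+1}-a_{i-1},\qquad W_i=a_{i+1}-a_{i-2},\qquad V_i=\theta_{i+1}-\theta_{i-2}.$$

Summing over the links and telescoping, we obtain

$$\sum_iW_i\le4,\qquad \sum_iV_i\le3V. \tag{4.2}$$

**Lemma 1.** *Let $t\in I_i$, $t<t_*$, be a generated point with slope $p$. Then*

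(i) $p\ge\theta_{i-2}$;

(ii) $F(t)\le V_i(a_{i+1}-t)\le V_iU_i$;

(iii) *a move from $(t,p)$ of radius $r\le F(t)/V_i$ ends at $t+r$.*

*Proof.* (i) For $i\le2$ this follows from $p\ge p_0$. Let $i\ge3$, and let $t'$ be the start of the move that produced $t$. Since $t>a_{i-1}$, (4.1) gives $t'>a_{i-2}>c_{i-2}$. Hence $p\ge g'_+(t')\ge\theta_{i-2}$.

(ii) Put $c=c_{i+1}$. Since $t\le a_i\le c$, we have $\ell_{i+1}(t)\le h(t)$ and

$$g(t)+p(c-t)\le g(c)=\ell_{i+1}(c)\le h(t)+\theta_{i+1}(c-t).$$

So $F(t)\le(\theta_{i+1}-p)(c-t)\le V_i(a_{i+1}-t)$.

(iii) By (ii), $t+r\le a_{i+1}\le1$. Hence $h[t,t+r]\le\theta_{i+1}$, and in (3.1) we have $Dr\le V_ir\le F(t)$. □

The next theorem bounds the total work by a sum of local quantities. The halving argument at the end of its proof adapts the known analysis of Newton and secant steps for convex equations (Radzik, 1992; Aravkin *et al.*, 2019).

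**Theorem 1.** *Let $\varepsilon\ge0$, suppose that iterations $0,\dots,K-1$ are executed, and put $N=N(t_{K-1})$. For $i\le N$, let $m_i>\varepsilon$ be the least value of $F$ at the generated points in $I_i\cap[0,t_{K-1}]$. Then $Q_i:=V_iW_i/m_i\ge1$, and*

$$K\le14\sum_{i=1}^N\log_2(4Q_i). \tag{4.3}$$

*Proof.* Since no link is skipped, all $m_i$ are defined. Lemma 1(ii) gives

$$m_i/V_i\le U_i\le W_i, \tag{4.4}$$

so $Q_i\ge1$.

An iteration with $r_k=1$ fails, because $y_k\le t_*<1$. Hence all $r_k$ are powers of two not exceeding $1$. The number of successes minus the number of failures equals $\log_2r_K\le0$. So $K$ is at most twice the number of failures. The rule in Step 2 also has the following consequence:

(S) *Between two failures with the same radius $r$ there is a success with radius $r/2$.*

Let $R_i$ be the set of powers of two in $(m_i/V_i,\,2W_i]$. Then $|R_i|\le2+\log_2Q_i$. Consider a failure with $t=t_k\in I_i$, $p=p_k$ and $r=r_k$. There are three cases.

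*Case 1: $r>2U_i$.* Let $j$ be the least index such that $r>2U_l$ for all $l$ with $j\le l\le i$. Since $U_0>1$, we have $j\ge1$. By (4.4) and the minimality of $j$,

$$m_j/V_j\le U_j<r\le2U_{j-1}\le2W_j.$$

Thus $r\in R_j$. Assign the pair $(j,r)$ to this failure.

Suppose that two failures receive the same pair, and that the later one starts in $I_{i'}$. By (S), a success of radius $r/2$ starts in some $I_l$ with $j\le l\le i'$. Then (4.1) gives $r/2\le U_l$, contrary to the choice of $j$. So Case 1 contains at most $\sum_j|R_j|$ failures altogether.

*Case 2: $r\le2U_i$ and $t+2r>a_i$.* By Lemma 1(iii), $r\in R_i$. For fixed $i$ and $r$, the starting points lie in $(a_i-2r,a_i]$, and by (S) they are at least $r/2$ apart. There are at most four of them. So Case 2 contains at most $4|R_i|$ failures in $I_i$.

*Case 3: $t+2r\le a_i$.* Put

$$A=g-\ell_i,\qquad B=\ell_i-h,\qquad \sigma=\theta_i-p,\qquad \Delta=y_k-t.$$

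On $I_i$ both $A$ and $B$ are nonnegative, $A+B=F$, and $B$ is concave. Hence

$$B(t+r)\ge\tfrac12\big(B(t)+B(t+2r)\big)\ge\tfrac12B(t).$$

As the iteration fails, $\Delta<r\le W_i/2$ and $F(t)=(h[t,t+r]-p)\Delta$. The last equality can be rewritten as

$$\sigma\Delta=A(t)+\Big(1-\frac\Delta r\Big)B(t)+\frac\Delta rB(t+r).$$

Consequently,

$$\sigma\Delta\ge A(t)+\tfrac12B(t)\ge\max\{A(t),\,m_i/2\}. \tag{4.5}$$

Together with Lemma 1(i), this yields

$$m_i/W_i<\sigma\le V_i,\qquad A(t)\le V_iW_i/2. \tag{4.6}$$

The quantity $\sigma$ does not increase along the run. Moreover, every move preceding a failure of Case 3 in $I_i$ produces a slope less than $\theta_i$, and therefore decreases $A$.

After the move under consideration, $\sigma$ is replaced by

$$\sigma^+=\theta_i-q_k=\big(A(t)-A(y_k)\big)/\Delta.$$

By (4.6), at most $1+\log_2Q_i$ failures of Case 3 in $I_i$ have $\sigma^+\le\sigma/2$. For each of the others, (4.5) gives

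$$A(t)-A(y_k)>\max\{A(t)/2,\,m_i/4\}.$$

So $A(t)>m_i/4$, and the move at least halves $A$. By (4.6), this happens at most $1+\log_2(2Q_i)$ times.

Adding the three cases, we find that the number of failures is at most

$$\sum_{i=1}^N\big(5|R_i|+3+2\log_2Q_i\big)\le\sum_{i=1}^N(13+7\log_2Q_i)\le7\sum_{i=1}^N\log_2(4Q_i).\qquad\square$$

We can now prove the main result.

**Theorem 2.** *Let $g$ and $h$ be arbitrary finite convex functions satisfying* (2.1).

(i) *For $\varepsilon=0$, the procedure either stops at $t_*$ or generates a sequence $t_k\uparrow t_*$.*

(ii) *For $\varepsilon>0$, it returns an $\varepsilon$-solution $\hat t$ after $K\le103\sqrt{V/\varepsilon}$ iterations. Moreover, for every $N$ with $N(\hat t)\le N\le\sqrt{V/\varepsilon}$,*

$$K\le14N\log_2\frac{48V}{N^2\varepsilon}. \tag{4.7}$$

*Proof.* Suppose that $K\ge1$ iterations are executed and that $F\ge m>0$ at all generated points up to $t_{K-1}$. Put $N'=N(t_{K-1})$. By (4.2) and the inequality of arithmetic and geometric means,

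$$\prod_{i=1}^{N'}V_iW_i\le\big(12V/N'^2\big)^{N'}.$$

Theorem 1 therefore gives

$$K\le\psi(N'),\qquad\text{where}\quad\psi(s)=14s\log_2\frac{48V}{s^2m}.$$

The function $\psi$ increases up to $s=\sqrt{48V/m}/\mathrm e>\sqrt{V/m}$. There it attains its maximum

$$\frac{28\sqrt{48}}{\mathrm e\ln2}\sqrt{V/m}<103\sqrt{V/m}.$$

Taking $m=\varepsilon$ proves (ii), since $\hat t\le t_*$ by (3.2) and $N'\le N(\hat t)$.

For $\varepsilon=0$, the procedure can stop only at $t_*$. If it does not stop and $t_k\uparrow\bar t<t_*$, then the choice $m=\min_{[0,\bar t]}F>0$ bounds the number of iterations, which is a contradiction. □

We turn to the behaviour near the root. Put

$$e_k=t_*-t_k,\qquad \gamma=-F'_-(t_*)\ge0.$$

**Theorem 3.** *Let $\varepsilon=0$ and $\gamma>0$, and suppose that the procedure does not stop. Then $\sum_ke_{k+1}/e_k<\infty$. In particular, the convergence is Q-superlinear, and $e_k\le(C/k)^k$ for $k\ge1$, with $C$ depending on the equation. If, in addition, $g$ and $h$ have Lipschitz derivatives on some interval $(t_*-\delta,t_*)$, then $e_{k+1}=O(e_k^2)$.*

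*Proof.* Write $t=t_k$, $y=y_k$, $z=t_{k+1}$, and

$$\eta_k=(g+h)'_+(z)-(g+h)'_+(t)\ge0.$$

The series $\sum\eta_k$ telescopes and converges. For each of $g$, $h$, $F$, two difference quotients over subintervals of $[t,z]$ differ by at most $\eta_k$. As $k\to\infty$, the quotients over subintervals of $[t,t_*]$ tend uniformly to the left derivative at $t_*$. In particular,

$$F(z)=(\gamma+o(1))e_{k+1},\qquad F[t,y]=-\gamma+o(1).$$

So for large $k$, Step 4 makes a move with $b=y-F(y)/F[t,y]$. This point tends to $t_*$ and is therefore less than $1$. By its definition,

$$F(z)=-F[t,y](b-z)+\big(F[y,z]-F[t,y]\big)(z-y). \tag{4.8}$$

The last term is $O(\eta_ke_k)$. Since $b-t_*=(b-z)-e_{k+1}$, it follows that

$$b-t_*=o(e_{k+1})+O(\eta_ke_k). \tag{4.9}$$

If $z=b$, then (4.8) gives $F(z)\le\eta_ke_k$. If $z<b$, then $F(y)=(h[y,b]-g[t,y])(z-y)$, and hence

$$\begin{aligned}F(z)&=\big(g[y,z]-g[t,y]\big)(z-y)+\big(h[y,b]-h[y,z]\big)(z-y)\\&\le\eta_ke_k+\big(h[y,b]-h[y,z]\big)(b-y)\\&=\eta_ke_k+\big(h[z,t_*]-h[y,z]\big)e_{k+1}+h(b)-h(t_*)-h[y,z](b-t_*)\\&=\eta_ke_k+o(e_{k+1})+O(|b-t_*|).\end{aligned}$$

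The last line uses the local Lipschitz continuity of $h$. By (4.9), in both cases $e_{k+1}=O(\eta_ke_k)$.

Thus $C:=\sum e_{k+1}/e_k$ is finite, and the inequality of the means gives $e_k\le e_0(C/k)^k\le(C/k)^k$. Under the Lipschitz assumption, $\eta_k=O(e_k)$. □

For the case $\gamma=0$, let $K(\tau)$ be the first index $k$ with $t_k\ge\tau$.

**Theorem 4.** *Let $\varepsilon=0$ and $\gamma=0$. Suppose that on some interval $[t_*-\delta,t_*]$ the function $g$ has an $L$-Lipschitz derivative and $h(t)-\mu t^2/2$ is convex, where $L,\mu,\delta>0$. Put $\kappa=L/\mu$. Then the procedure does not stop, $N(\tau)\to\infty$ as $\tau\uparrow t_*$, and*

$$K(\tau)\le70\log_2(64\kappa)\,N(\tau)+C,\qquad 0<\tau<t_*, \tag{4.10}$$

*where $C$ depends on the equation but not on $\tau$.*

*Proof.* Suppose that $a_\nu=t_*$ for some $\nu$. Then $g'_-(t_*)\le\theta_\nu\le h'_-(t_*)$, and $\gamma=0$ forces $\theta_\nu=h'_-(t_*)$. So $h$ is affine on $I_\nu$, contrary to the assumption. Hence there are infinitely many links, and by (4.1) the procedure does not stop.

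The function $F(s)-Ls^2/2$ is concave on $[t_*-\delta,t_*]$. Let $s<t_*$ be close to $t_*$ and put $\xi=F'_+(s)$. Then $0=F'_-(t_*)\le\xi+L(t_*-s)$, and $\xi\to0$ as $s\uparrow t_*$. Therefore $s-\xi/L\in[t_*-\delta,t_*]\cap[0,t_*]$, and

$$0\le F(s-\xi/L)\le F(s)-\xi^2/(2L).$$

Thus, in a left neighbourhood of $t_*$,

$$|F'_+|\le\sqrt{2LF}, \tag{4.11}$$

and $\sqrt F$ is Lipschitz there with constant $\sqrt{L/2}$.

Take $i$ large, put $w_i=a_i-a_{i-1}$, and let $A=g-\ell_i$, $B=\ell_i-h$. Since $A(c_i)=A'(c_i)=0$, we have $F(a_i)=A(a_i)\le Lw_i^2/2$. The Lipschitz bound on $\sqrt F$ then gives $F\le2Lw_i^2$ on $[a_{i-1},a_i]$.

For $s$ in this interval, the point $s-A'(s)/L$ lies between $s$ and $c_i$, where $A\ge0$. As above, it follows that $|A'(s)|\le\sqrt{2LA(s)}\le\sqrt{2LF(s)}$. With (4.11), this gives $|B'_+(s)|\le2\sqrt{2LF(s)}$. At the midpoint of the link, $B\ge\mu w_i^2/8$. By the concavity of $B$,

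$$\frac{\mu w_i^2}8\le B(s)+|B'_+(s)|\frac{w_i}2\le F(s)+w_i\sqrt{2LF(s)}\le2w_i\sqrt{2LF(s)}.$$

We have proved that

$$\frac{Lw_i^2}{512\kappa^2}\le F(s)\le2Lw_i^2,\qquad s\in[a_{i-1},a_i]. \tag{4.12}$$

Applying (4.12) at the common end of two adjacent links shows that their lengths differ by a factor of at most $32\kappa$. Hence, for large $i$,

$$W_i\le3(32\kappa)w_i,\qquad V_i=g'(c_{i+1})-g'(c_{i-2})\le4L(32\kappa)^2w_i.$$

Together with (4.12), this gives $4Q_i\le(64\kappa)^5$. On each of the finitely many remaining links, $F$ has a positive infimum. Now (4.10) follows from Theorem 1 with $K=K(\tau)$. □

Below, $\asymp$ means that the ratio of the two sides stays between positive constants.

**Corollary 1.** *Under the assumptions of Theorem 4, as $k\to\infty$,*

$$k\asymp N(t_k)\asymp\int_0^{t_k}F(s)^{-1/2}\,ds.$$

*If also $F(s)\asymp(t_*-s)^\omega$ as $s\uparrow t_*$, then $\ln(1/e_k)\asymp k$ for $\omega=2$, and $e_k\asymp k^{-2/(\omega-2)}$ for $\omega>2$.*

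*Proof.* By (3.2), $N(t_k)\le2k$ for $k\ge1$. The reverse comparison is (4.10). By (4.12), the integrals of $F^{-1/2}$ over the links lie between two positive constants. Integrating $(t_*-s)^{-\omega/2}$ gives the rates. □

Let us compare these results with earlier methods. For an infinite run of the original CoComba,

$$e_k-e_{k+1}=\frac{F(t_k)}{D_*+o(1)},\qquad D_*=h[t_*,1]-g'(t_*)\ge\frac{-F(1)}{1-t_*}>0.$$

Hence $e_{k+1}/e_k\to\big(h[t_*,1]-h'_-(t_*)\big)/D_*$, and this limit is positive when $h$ is strictly convex. At a root of order $\omega>1$, the same relation gives $e_k\asymp k^{-1/(\omega-1)}$. Table 1 collects the rates.

**Table 1.** Error $e_k$ at a root of order $\omega$, when $g,h\in C^2$ and $h''(t_*)>0$.

| Order of the root | CoComba | Adaptive CoComba |
|---|---|---|
| $\omega=1$ | linear convergence | at least quadratic convergence |
| $\omega=2$ | $\asymp k^{-1}$ | $\exp(-\Theta(k))$ |
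| $\omega>2$ | $\asymp k^{-1/(\omega-1)}$ | $\asymp k^{-2/(\omega-2)}$ |

The method of Khamisov (2015), as described by Strekalovskiy and Musatova (2016), follows a tangent of $g$ until it meets the graph of $h$. Each of its steps is a separable interval. It must therefore solve at least $N(\tau)$ auxiliary nonlinear equations to reach $\tau$. The bounds (4.7) and (4.10) count iterations of at most six function values each.

Superlinear convergence without smoothness is known for convex or concave equations (Aravkin *et al.*, 2019; Wang *et al.*, 2026). The latter paper also obtains the rate $(C/k)^k$ from summable error ratios. It proves that this rate is minimax for deterministic first-order methods on decreasing concave functions with slopes bounded away from zero and infinity. Theorem 3 gives a rate of the same form for the first root of a d.c. function, although our constant is not uniform over a class.

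Measuring the cost against a shortest certificate is established practice in Lipschitz optimization (Hansen *et al.*, 1991). The closest bounds to (4.7) known to us are those of Baran and Demaine (2005) for the nearest point on a Lipschitz curve and of Barbay and Chen (2007) for merging convex polygons. We know of no earlier bound of this type for d.c. equations.

## 5. Lower Bounds

By a *method* we now mean any adaptive, possibly randomized, rule that queries finitely many points of the line and returns a number $\hat t$. The answer to a query may be any local information, that is, information which is the same for two pairs $(g,h)$ that coincide near the query point. This includes values, subdifferentials and all existing derivatives.

The first bound holds for each individual equation.

**Theorem 5.** *Suppose that a method returns $\hat t\le t_*$ with probability at least $2/3$ for every convex pair satisfying* (2.1). *Suppose that for a given pair and a given $\tau\in(0,t_*)$ it returns $\hat t\ge\tau$ with probability at least $2/3$. Then its expected number of queries on this pair is at least $\frac13\lfloor N(\tau)/2\rfloor$.*

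*Proof.* Let $1\le j\le N(\tau)/2$. The interval $[a_{2j-2},\min\{a_{2j},\tau\}]$ extends beyond $a_{2j-1}$, so it is not separable. By continuity, its interior contains a closed interval $T_j$ that is not separable either. The intervals $T_j$ are disjoint.

Replace $h$ on $T_j$ by its chord. The new pair is convex, satisfies (2.1), and has a root in $(0,\tau)$. Run the method on both pairs with the same random choices. With probability at least $1/3$, the output is at least $\tau$ for the old pair and less than $\tau$ for the new one. On this event, the run on the old pair must query a point of $T_j$. Summing over $j$ proves the claim. □

Thus, under the assumptions of Theorem 4 and as $\tau\uparrow t_*$, no such method improves on the adaptive procedure by more than a factor $O(\log(64\kappa))$. This is so even for a method tuned to the given equation.

Next we show that the logarithm in (4.7) is necessary in general. Let $\mathcal F(N,V)$ be the class of convex pairs satisfying (2.1) with

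$$N(t_*)\le N,\qquad h'_-(1)-g[-1,0]\le V.$$

The proof joins $N$ copies of a nested-interval construction from convex minimization (Nemirovsky and Yudin, 1983). It handles randomization by counting revealed bits, in the spirit of Braun *et al.* (2017).

**Theorem 6.** *Let $N,d\ge1$ be integers, $\varepsilon>0$, and $V>450\cdot15^dN^2\varepsilon$. Suppose that a method returns an $\varepsilon$-solution with probability at least $2/3$ for every pair in $\mathcal F(N,V)$ with $g\in C^\infty$. Then on some such pair its expected number of queries is at least $Nd/24$.*

*Proof.* *One cell.* Let $\beta\in\{0,1\}^d$. Put $J_0=[0,1]$ and $J_1=[2/5,3/5]$. For $1\le j\le d$, divide $J_j$ into five equal parts, and let $J_{j+1}$ be the second part if $\beta_j=0$ and the fourth if $\beta_j=1$. Call $J_{d+1}$ the *core*.

Let $\varphi_\beta$ be the piecewise linear interpolant with value $15^{-j}$ at both ends of $J_j$, $0\le j\le d+1$. On $J_j\setminus J_{j+1}$, the absolute values of its slopes lie in $[14\cdot3^{-j-2},\,14\cdot3^{-j-1}]$. Hence $\varphi_\beta$ is convex, and its slopes lie in $(-5,5)$.

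Let $\varphi^*_\beta$ be obtained by adding a node with value $-15^{-d-1}$ at the midpoint of the core. The new slopes are $\pm12\cdot3^{-d-2}$, so $\varphi_\beta^*$ is convex too.

*The family of equations.* Take $\boldsymbol\beta=(\beta^1,\dots,\beta^N)$ and $l\in\{1,\dots,N\}$. On the cell $[i-1,i]$, $1\le i\le N$, put $\Phi(s)=\varphi_{\beta^i}(s-i+1)$, using $\varphi^*_{\beta^i}$ instead when $i\in\{l,N\}$. Continue the first affine piece to $s<0$, and put $\Phi(s)=1-2(s-N)$ for $s\ge N$. Define

$$H(s)=10\sum_{i=1}^N\max\{0,s-i\},\qquad G=H+\Phi.$$

At each of the points $1,\dots,N$, the slope of $\Phi$ drops by less than $10$. So $G$ is convex.

Let $G_\delta$ be the convolution of $G$ with an even $C^\infty$ probability density supported in $[-\delta,\delta]$. Choose $0<\delta<5^{-d-1}/2$ so small that $G\le G_\delta<G+15^{-d-1}$ for all $\boldsymbol\beta$ and $l$. With $\alpha=V/(30N^2)$, let $P(\boldsymbol\beta,l)$ be the pair

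$$g(t)=\alpha G_\delta\big((N+1)t\big),\qquad h(t)=\alpha H\big((N+1)t\big).$$

It satisfies (2.1), and $h'_-(1)-g[-1,0]\le\alpha(N+1)(10N+5)\le V$.

From now on we use the coordinate $s=(N+1)t$. In $[0,N]$, outside the cores of cells $l$ and $N$, we have $F\ge\alpha15^{-d-1}>\varepsilon$. At the midpoint of the core of cell $l$ we have $F<0$. So the first root and all $\varepsilon$-solutions lie in that core. As $H$ is affine on each cell, $N(t_*)\le N$. Thus $P(\boldsymbol\beta,l)\in\mathcal F(N,V)$.

*Every core must be approached.* Let $J^i_j$ be the closed $\delta$-neighbourhood of the copy of $J_j$ in cell $i$, and count the output as one extra query. We claim that, for each $l$, the run on $P(\boldsymbol\beta,N)$ queries $J^l_{d+1}$ with probability at least $1/3$.

For $l=N$, every correct output lies in this set. For $l<N$, the pairs $P(\boldsymbol\beta,l)$ and $P(\boldsymbol\beta,N)$ coincide outside $J^l_{d+1}$ and have disjoint sets of $\varepsilon$-solutions. The claim follows by comparing the two runs as in Theorem 5.

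*Counting bits.* Choose $\boldsymbol\beta$ uniformly at random and run the method on $P(\boldsymbol\beta,N)$. Let $E$ be the expected number of queries, without the extra one. At a query $s$, reveal bits by repeating the following rule as long as it applies: if exactly $j-1<d$ bits of $\beta^i$ have been revealed and $s\in J^i_j$, reveal $\beta^i_j$.

The rule involves at most one cell per query, and $J^i_j$ is determined by the bits already revealed. When the rule no longer applies, the revealed bits determine $G$ near $[s-\delta,s+\delta]$, and hence the answer to the query. The unrevealed bits therefore remain independent and uniform.

The two candidates for $J^i_{j+1}$ are disjoint. So each newly revealed bit ends the process with conditional probability at least $1/2$, and a query reveals at most two bits in conditional expectation. On the other hand, after a query in $J^l_{d+1}$ all $d$ bits of $\beta^l$ are known. By the claim,

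$$2(E+1)\ge Nd/3.$$

Finally, the family contains two pairs with disjoint sets of $\varepsilon$-solutions. So the method makes a first query with probability at least $1/3$, and this probability does not depend on the pair. Hence $E\ge1/3$, and $E\ge(E+1)/4\ge Nd/24$. Some $\boldsymbol\beta$ attains at least this average. □

**Corollary 2.** *Let $\varepsilon>0$ and $V\ge10^4\varepsilon$. Up to absolute constant factors, the least worst-case expected number of queries needed to find an $\varepsilon$-solution on $\mathcal F(N,V)$ with probability at least $2/3$ is*

$$N\log\frac V{N^2\varepsilon}\quad\text{if }1\le N\le\frac1{100}\sqrt{\frac V\varepsilon},\qquad\qquad\sqrt{\frac V\varepsilon}\quad\text{for larger }N.$$

*The adaptive procedure with $p_0=g[-1,0]$ attains these orders deterministically, using function values only and without knowing $N$ or $V$.*

*Proof.* The upper bounds follow from the proof of Theorem 2, which remains valid when $V$ is replaced by a larger number. In the first range, $V/(N^2\varepsilon)\ge10^4>450\cdot15$. So the largest $d$ allowed in Theorem 6 is positive and has order $\log(V/(N^2\varepsilon))$. In the second range, apply the first lower bound to the subclass with $N=\lfloor\sqrt{V/\varepsilon}/100\rfloor$. □

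REMARK 2. Theorem 6 and Corollary 2 also hold for methods that may query any point of $\mathbb R^n$. It suffices to compose the constructed functions with the orthogonal projection onto the line.

## 6. Conclusions

We have extended the nearest root theorem of Strekalovskiy and Musatova to a derivative-free modification of their procedure and to arbitrary finite convex components. The cost of the modified procedure has the optimal order on each class $\mathcal F(N,V)$ with $V\ge10^4\varepsilon$. On these classes, neither derivatives nor randomization can improve the order.

The same procedure converges superlinearly at a root with nonzero left derivative. At a root with zero left derivative, under the assumptions of Theorem 4, its cost is asymptotically within a factor $O(\log(64\kappa))$ of the best possible for the given equation.

All results assume exact arithmetic. The numerical constants have not been optimized, and no computational experiments are reported.
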